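# Alternating Minimization Recovers Most Low-Rank Matrices under a Rank-Independent RIP Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Published guarantees for spectrally initialized alternating minimization in matrix sensing require the RIP constant $\delta_{2k}$ to shrink as the rank $k$ grows. We show that this is needed only for an exponentially small fraction of matrices. Fix the left singular vectors and the singular values of an $m\times n$ matrix ($m\le n$) with condition number $\kappa$, and fix any measurement operator with $\delta_{2k}\le 10^{-4}/\kappa$. For all but an $e^{-n}$ fraction of the choices of right singular vectors, every least squares step of the unmodified algorithm multiplies the Frobenius error by at most $2\delta_{2k}$. The operator need not be random. The same guarantee holds for any fixed matrix, with probability at least $1-e^{-n}$, if the operator is randomly rotated. Examples show that exceptional matrices can exist, and that the order $1/\kappa$ is optimal for convergence in a dimension-free number of steps. The proof treats the iterates as odd Lipschitz functions of the unknown matrix.

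## 1 Introduction

Alternating minimization fits a low-rank matrix to data by writing it as $UV^\dagger$ and solving for one factor at a time. With linear measurements each update is a least squares problem, and there is no step size to tune. The conditions under which the method is known to work, however, deteriorate quickly with the rank.

In the **low-rank matrix sensing (LRMS) problem** [RFP07] we are given a linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ and the vector $b=\mathcal A(M)$, where $M$ has rank $k$. The task is:

$$\text{Find } X\in\mathbb R^{m\times n}\quad\text{s.t.}\quad \mathcal A(X)=b,\quad \operatorname{rank}(X)\le k. \tag{LRMS}$$

We assume $k<m\le n$ throughout. We write $\kappa=\sigma_1^*/\sigma_k^*$ for the ratio of the extreme nonzero singular values of $M$.

**RIP-based Matrix Sensing:** The usual hypothesis is that $\mathcal A$ preserves the squared norm of every matrix of rank at most $2k$ up to a factor $1\pm\delta_{2k}$ (Definition 3.1). Random designs achieve this with about $kn/\delta_{2k}^2$ measurements, so any dependence of $\delta_{2k}$ on $k$ is squared in the sample size. Three groups of earlier results are relevant.

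1. *Alternating minimization.* Theorem 3.2 of [Ano], which we improve, asserts linear convergence when $\delta_{2k}<1/(10k\kappa)$. Jain, Netrapalli and Sanghavi [JNS13] give a complete proof when $\delta_{2k}<1/(100k\kappa^2)$. The analysis of [ZWL15] also needs $\delta_{2k}=O(1/k)$. The resulting sample sizes are cubic in $k$. Random initialization is analyzed in [LS22] for rank one and Gaussian measurements.

2. *Other spectrally initialized methods.* For general RIP operators, methods such as scaled gradient descent are known to converge when $\delta_{2k}\lesssim 1/(\kappa\sqrt k)$ [TMC21]. Stöger and Zhu [SZ25] reached $O(\kappa^2kn)$ measurements for gradient descent on positive semidefinite matrices. The same bound followed for Riemannian gradient descent [CWX25], scaled gradient descent [LH26] and Riemannian Gauss–Newton [WCXY26]. These four results assume a Gaussian operator, whose independence properties they use to construct virtual sequences of iterates.

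3. *Methods that work with the full matrix.* Nuclear norm minimization [RFP07] and singular value projection [JMD10] recover every $M$ under a constant RIP bound. So does gradient descent after several steps of singular value projection [TBS+16]. We do not improve on these recovery conditions. These methods rely on repeated SVDs of $m\times n$ matrices, which alternating minimization is meant to avoid.

In this work we remove the factor $k$ from the condition of [Ano] for almost all row spaces, without changing the algorithm. For **every** operator with $\delta_{2k}\le10^{-4}/\kappa$, and any fixed left singular vectors and singular values, alternating minimization converges linearly outside a set of right singular vectors of measure at most $e^{-n}$. To our knowledge, this is the first guarantee with a rank-independent RIP constant for a method in the first two groups that applies to arbitrary operators. It gives sample sizes linear in $k$ for sub-Gaussian and structured designs. For Gaussian designs it covers every fixed $M$.

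We also show that both restrictions are needed. For $k\ge2$ and $\sigma^*_{k-1}>\sigma^*_k$, an RIP constant above $\sigma_k^*/\|M\|_F$ allows the algorithm to fail on a particular matrix. An RIP constant above $\sqrt2/\kappa$ allows it to stall for $\Omega(\log n)$ steps on most matrices, as $n$ grows with the spectrum fixed.

Section 2 recalls the algorithm. Section 3 states and proves the results, and Section 4 lists some open questions.

## 2 Alternating Minimization Algorithm

We study the algorithm of [Ano, JNS13]. Here $\dagger$ denotes the transpose or adjoint, and $\mathcal A(X)_i=\langle A_i,X\rangle=\operatorname{tr}(A_i^\dagger X)$.

**Algorithm 1** Alternating minimization for matrix sensing

1. Input $b,\mathcal A$.
2. Let $U^0$ consist of the top $k$ left singular vectors of $\mathcal A^\dagger b=\sum_i b_iA_i$.
3. For $t=0,\dots,T-1$:
   - $V^{t+1}\leftarrow\operatorname{argmin}_{V\in\mathbb R^{n\times k}}\|\mathcal A(U^tV^\dagger)-b\|_2^2$
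   - $U^{t+1}\leftarrow\operatorname{argmin}_{U\in\mathbb R^{m\times k}}\|\mathcal A(U(V^{t+1})^\dagger)-b\|_2^2$
4. Return $U^T(V^T)^\dagger$.

All steps use the same measurements. We index the estimates by half-steps:

$$X_0=0,\qquad X_{2t+1}=U^t(V^{t+1})^\dagger,\qquad X_{2t+2}=U^{t+1}(V^{t+1})^\dagger .$$

Each estimate depends on the fixed factor only through its column span.

## 3 Theoretical Guarantees

We first recall the assumption on the operator.

**Definition 3.1** ([RFP07]). *The operator $\mathcal A$ satisfies $r$-RIP with constant $\delta_r$ if every $X$ of rank at most $r$ obeys*
$$(1-\delta_r)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta_r)\|X\|_F^2 .$$

Let $\mathrm{St}=\{V\in\mathbb R^{n\times k}:V^\dagger V=I\}$, and let $\mu$ be its uniform probability measure. Our main result is the following.

**Theorem 3.2.** *Fix $U^*\in\mathbb R^{m\times k}$ with orthonormal columns and $\Sigma^*=\operatorname{diag}(\sigma_1^*,\dots,\sigma_k^*)$ with $\sigma_1^*\ge\dots\ge\sigma_k^*>0$. Let $\lambda\ge1$, and let $\mathcal A$ be any operator satisfying $2k$-RIP with constant*
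$$\delta\le\frac{\sigma_k^*}{10^4\,\lambda\,\sigma_1^*}.$$
*Put $\rho=5000\lambda\delta$, so that $\rho\le1/(2\kappa)$. There is a set $\mathcal G\subseteq\mathrm{St}$ with $\mu(\mathcal G)\ge1-e^{-\lambda^2n}$ that has the following property. If $V^*\in\mathcal G$, $M=U^*\Sigma^*V^{*\dagger}$ and $b=\mathcal A(M)$, then every least squares problem in Algorithm 1 has a unique solution, and for all $s,t\ge0$,*

$$\|M-X_{s+1}\|_F\le2\delta\,\|M-X_s\|_F, \tag{1}$$

$$\|M-X_s\|_2\le2\rho^s\sigma_1^*, \tag{2}$$

$$\operatorname{dist}(U^t,U^*)\le\kappa\rho^{2t+1},\qquad \operatorname{dist}(V^{t+1},V^*)\le\kappa\rho^{2t+2}. \tag{3}$$

**Definition 3.3** ([GL96]). *Let $W$ and $U$ have $k$ columns and rank $k$, with the columns of $U$ orthonormal. If $P$ is the orthogonal projector onto $\operatorname{Span}(W)$, then $\operatorname{dist}(W,U)=\|(I-P)U\|_2$.*

The main case is $\lambda=1$. Larger $\lambda$ shows how the exceptional set shrinks with $\delta$. We have not optimized the constants, and the gain is in the order of dependence on $k$. As stated, the condition is weaker than that of [JNS13] when $k\kappa>100$, and weaker than that of [Ano] when $k>1000$. Remark 3.10 recovers the statement of [Ano] at every rank.

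The randomness can be moved from the matrix to the design.

**Corollary 3.4.** *Fix any $M$ of rank $k$ and let $\delta=10^{-4}/\kappa$, $\lambda=1$.*

*(a) Suppose $(A_i)$ satisfies $2k$-RIP with constant $\delta$, and let $O$ be a uniformly random $n\times n$ orthogonal matrix. Then Algorithm 1 with the design $(A_iO)$ satisfies (1)–(3) with probability at least $1-e^{-n}$.*

*(b) Suppose a random design $(A_i)$ has the same law as $(A_iO)$ for each orthogonal $O$, and satisfies $2k$-RIP with constant $\delta$ with probability at least $1-p$. Then (1)–(3) hold with probability at least $1-p-e^{-n}$.*

*Proof.* We have $\langle A_iO,X\rangle=\langle A_i,XO^\dagger\rangle$. Hence the run on $M$ with design $(A_iO)$ is a rotated copy of the run on $MO^\dagger$ with design $(A_i)$. The right factor $OV^*$ of $MO^\dagger$ has law $\mu$, which gives (a). For (b), rotate the design by an independent uniform $O$ and apply (a) conditionally on $(A_i)$. ∎

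Normalized i.i.d. centered sub-Gaussian designs satisfy $2k$-RIP with high probability once $d\ge C\delta^{-2}kn$, by the net argument of [CP11]. So $O(\kappa^2kn)$ such measurements suffice for most $V^*$. In the Gaussian case they suffice for every fixed $M$, by (b). Similarly, let $m=n$ and sample the design from a real orthonormal basis of matrices of spectral norm $O(n^{-1/2})$. Then the RIP bound of [Liu11] shows that $O(\kappa^2kn\log^6n)$ measurements suffice for most $V^*$.

The next theorem shows that neither the factor $1/\kappa$ nor the exceptional set can be removed.

**Theorem 3.5.** *Fix $k\ge2$, singular values with $\sigma_{k-1}^*>\sigma_k^*$, and $\delta<1$.*

*(a) Suppose $\delta>\sqrt2/\kappa$. There is $c=c(\Sigma^*,\delta)>0$ such that the following holds. For each $n\ge4k$ divisible by $4$ and each $U^*$, there is an operator with $2k$-RIP constant $\delta$ for which*
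$$\|M-X_s\|_2\ge\sigma_k^*/2\quad\text{for all } s\le c\log n,$$
*with probability tending to $1$ over $V^*\sim\mu$ as $n\to\infty$.*

*(b) Suppose $\delta>\sigma_k^*/\|\Sigma^*\|_F$. For each $M$ with these singular values there is an operator with $2k$-RIP constant $\delta$ for which $\|M-X_s\|_2\ge\sigma_k^*$ for all $s$.*

We now describe the idea behind Theorem 3.2. Let $\mathcal E=\mathcal A^\dagger\mathcal A-I$. As observed in [Ano, JNS13], Algorithm 1 is orthogonal iteration on $M$, perturbed by $\mathcal E(M-X_s)$. For $B$ of rank $k$, RIP gives only $\|\mathcal E(B)\|_2\le\delta\sqrt k\|B\|_2$, and this is where the rank enters.

Now regard $B$ as a function of $V^*$. If it is Lipschitz, RIP makes each scalar $x^\dagger\mathcal E(B)y$ Lipschitz, with no factor $\sqrt k$. If it is also odd, this scalar has mean zero. Concentration of measure then removes the $\sqrt k$. In turn, the improved spectral bound keeps the next iterate Lipschitz, so the two properties can be proved together by induction.

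Two ingredients have close precedents in the Gaussian analyses. Tracking a spectral norm together with a Frobenius sensitivity is the strategy of [SZ25], and a Neumann expansion of the least squares solution is used in [WCXY26]. Getting more out of a fixed RIP operator by randomizing its input is in the spirit of [KW11].

In the proofs we scale so that $\sigma_1^*=1$, assume without loss of generality that $\delta>0$, and write $U,\Sigma,V$ for $U^*,\Sigma^*,V^*$.

### 3.1 One least squares step

The first lemma is standard.

**Lemma 3.6.** *If $B$ and $G$ have rank at most $k$, then $\|\mathcal E(B)\|_2\le\delta\|B\|_F$ and*
$$\|G\mathcal E(B)\|_F\le\delta\|G\|_2\|B\|_F,\qquad \|\mathcal E(B)G\|_F\le\delta\|G\|_2\|B\|_F,$$
*whenever the products are defined. If $B$ has rank at most $2k$, the same bounds hold with $\sqrt2\,\delta$ in place of $\delta$.*

*Proof.* Let $Z$ and $B$ have rank at most $k$ and unit Frobenius norm. Polarization and RIP give
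$$|\langle Z,\mathcal E(B)\rangle|\le\tfrac\delta4\left(\|Z+B\|_F^2+\|Z-B\|_F^2\right)=\delta .$$
The three bounds follow by homogeneity, on taking $Z$ of the form $xy^\dagger$, $G^\dagger Z'$ and $Z'G^\dagger$. A matrix of rank at most $2k$ is a sum of two mutually orthogonal matrices of rank at most $k$, which gives the last claim. ∎

**Lemma 3.7.** *Let $P$ be an orthogonal projector of rank $k$. There is a unique minimizer $X$ of $\|\mathcal A(X)-b\|_2$ subject to $PX=X$. With $R=M-X$, it is characterized by*
$$X=P(M+\mathcal E(R)). \tag{4}$$
*Moreover $R=\sum_{j\ge0}B_j$, where*
$$B_0=(I-P)M,\qquad B_{j+1}=-P\mathcal E(B_j). \tag{5}$$
*Each $B_j$ has rank at most $k$, and $\|B_j\|_F\le\delta^j\|B_0\|_F$.*

*Proof.* By RIP, $\mathcal A$ is injective on the feasible subspace, so the minimizer is unique. The normal equation is $P(R+\mathcal E(R))=0$. Together with $PX=X$, it is equivalent to (4). The rank bound is clear, and the norm bound follows from Lemma 3.6. Thus $R'=\sum_jB_j$ converges and satisfies $R'=(I-P)M-P\mathcal E(R')$. So $M-R'$ solves (4), and $R'=R$. ∎

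The transposed statement describes the update of the other factor.

### 3.2 Odd Lipschitz functions of the unknown matrix

From now on $U$, $\Sigma$ and $\mathcal A$ are fixed, and all other matrices are functions of $V$. Let $S\subseteq\mathrm{St}$ be closed and *symmetric*, meaning $S=-S$. For a matrix-valued function $G$ on $S$, define
$$\|G\|_S=\sup_{V\in S}\|G(V)\|_2+\operatorname{Lip}_S(G),\qquad \operatorname{Lip}_S(G)=\sup_{V\ne V'\in S}\frac{\|G(V)-G(V')\|_F}{\|V-V'\|_F}.$$

This norm is invariant under transposition and does not increase when $S$ shrinks. Upper bounds on it pass to pointwise limits. The product rule for Lipschitz constants gives
$$\|GH\|_S\le\|G\|_S\|H\|_S .$$
Summing a geometric series, we get $\|(I+G)^{-1}\|_S\le(1-\|G\|_S)^{-1}$ for square $G$ with $\|G\|_S<1$. Also $\|U\|_S$, $\|V\|_S$ and $\|M\|_S$ are at most $2$, and $\|\Sigma^{-1}\|_S=\kappa$.

Call $B:S\to\mathbb R^{m\times n}$ **$a$-controlled on $S$** if

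- (i) $B(-V)=-B(V)$ and $\operatorname{rank}B(V)\le k$ on $S$, and $\|B\|_S\le a$;
- (ii) $\|\mathcal E(B(V))\|_2\le72\lambda\delta a$ on $S$.

Set $\eta=75\lambda\delta$. The hypothesis of the theorem gives $\kappa\eta\le0.0075$.

**Lemma 3.8.** *(a) If $B$ satisfies (i), then it is $a$-controlled on a closed symmetric set $S'\subseteq S$ with $\mu(S\setminus S')\le e^{-4\lambda^2n}$. If in addition $\|B\|_F\le a$ throughout $S$, we can take $S'=S$.*

*(b) If $B$ is $a$-controlled on $S$ and $G$ has rank at most $k$ throughout $S$, then*
$$\|G\mathcal E(B)\|_S\le\eta a\|G\|_S,\qquad \|\mathcal E(B)G\|_S\le\eta a\|G\|_S,$$
*whenever the products are defined.*

We use concentration on the rotation group [Mec19, Theorem 5.17]. If $g:SO(n)\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm, then under Haar measure
$$\Pr\left(|g-\mathbb Eg|\ge\tau\right)\le2\exp\left(-\frac{(n-2)\tau^2}{24L^2}\right). \tag{6}$$
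Since $k<n$, taking the first $k$ columns is a $1$-Lipschitz map that sends Haar measure to $\mu$. So (6) also holds on $(\mathrm{St},\mu)$.

*Proof of Lemma 3.8.* (a) Let $S'$ be the set of points of $S$ at which (ii) holds. It is closed and symmetric because $B$ is continuous and odd. If $\|B\|_F\le a$ on $S$, then $S'=S$ by Lemma 3.6. This covers $k=1$, so we may assume $n\ge3$.

Fix unit vectors $x\in\mathbb R^m$ and $y\in\mathbb R^n$, and let $f(V)=x^\dagger\mathcal E(B(V))y$. The difference $B(V)-B(V')$ has rank at most $2k$. By Lemma 3.6, $f$ is therefore $L$-Lipschitz on $S$ with $L=\sqrt2\,\delta a$. On all of $\mathrm{St}$ define
$$\tilde f(V)=\inf_{V'\in S}\big(f(V')+L\|V-V'\|_F\big),\qquad g(V)=\tfrac12\big(\tilde f(V)-\tilde f(-V)\big).$$
The function $\tilde f$ is an $L$-Lipschitz extension of $f$. Hence $g$ is $L$-Lipschitz and odd, and in particular $\mathbb Eg=0$. Since $f$ is odd and $S$ is symmetric, $g=f$ on $S$. By (6),
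$$\mu\{V\in S:|f(V)|\ge36\lambda\delta a\}\le2e^{-27(n-2)\lambda^2}\le2e^{-9\lambda^2n}.$$

Take $1/4$-nets of the two unit spheres, of sizes at most $9^m$ and $9^n$. The spectral norm of any matrix $N$ is at most twice the maximum of $|x^\dagger Ny|$ over these nets. Consequently
$$\mu(S\setminus S')\le2\cdot81^n\,e^{-9\lambda^2n}\le e^{-4\lambda^2n}.$$

(b) By (ii), $\|G\mathcal E(B)\|_2\le72\lambda\delta a\|G\|_2$. With primes denoting values at $V'$,
$$G\mathcal E(B)-G'\mathcal E(B')=(G-G')\mathcal E(B)+G'\mathcal E(B-B').$$
Apply (ii) to the first term and Lemma 3.6 to the second. This gives
$$\operatorname{Lip}_S(G\mathcal E(B))\le72\lambda\delta a\operatorname{Lip}_S(G)+\sqrt2\,\delta a\sup_S\|G\|_2 .$$
Adding the two estimates proves the first bound. The second is proved in the same way. ∎

### 3.3 Noisy orthogonal iteration

Call $W:S\to\mathbb R^{n\times k}$ a **good basis relative to $V$** if
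$$V^\dagger W=I\ \text{ and }\ \|W\|_2\le\tfrac54\ \text{ on } S,\qquad\text{and}\qquad\|W\|_S\le3 .$$
Good bases relative to $U$ are defined in the same way.

**Lemma 3.9.** *Let $W$ be a good basis relative to $V$. Let $N:S\to\mathbb R^{m\times n}$ satisfy $\|NW\|_S\le\zeta\le1/(10\kappa)$. Then $(M+N)W$ has rank $k$ on $S$, and its column span has a good basis relative to $U$. The orthogonal projector $P$ onto this span satisfies*
$$\|P\|_S\le8,\qquad\|(I-P)M\|_S\le18\zeta,$$
*and, at each point of $S$,*
$$\|(I-P)U\|_2\le\kappa\zeta,\qquad\|(I-P)M\|_F\le\|NW\|_F .$$
*The same holds with $U$ and $V$ exchanged and $M,N$ transposed.*

*Proof.* Put $D=NW\Sigma^{-1}$ and $H=U+D$. Since $MW=U\Sigma$, we have $(M+N)W=H\Sigma$. Also $\|D\|_S\le\kappa\zeta\le0.1$, so
$$\|H\|_S\le2.1,\qquad\|U^\dagger H-I\|_S\le0.2,\qquad\|H^\dagger H-I\|_S\le0.41 .$$
In particular $H$ has rank $k$. The basis $W_+=H(U^\dagger H)^{-1}$ satisfies $U^\dagger W_+=I$ and $\|W_+\|_S\le2.1/0.8<3$. Pointwise, $\|W_+\|_2\le1.1/0.9<5/4$. So $W_+$ is good.

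From $P=H(H^\dagger H)^{-1}H^\dagger$ we get $\|P\|_S\le2.1^2/0.59<8$. Finally, $(I-P)H=0$ gives
$$(I-P)U=-(I-P)D,\qquad(I-P)M=-(I-P)\,NW\,V^\dagger .$$
The remaining bounds follow, using $\|I-P\|_S\le9$ and $\|V\|_S\le2$. About $U$ and $V$ we used only that they have orthonormal columns and $\|\cdot\|_S$-norm at most $2$, so their roles can be exchanged. ∎

### 3.4 Proof of Theorem 3.2

Write $R_s=M-X_s$, $\mathcal L_{2t}=\operatorname{Span}(U^t)$ and $\mathcal L_{2t+1}=\operatorname{Span}(V^{t+1})$. We start with $S=\mathrm{St}$ and shrink $S$ by applications of Lemma 3.8(a). We prove by induction that the following statements hold on the current set $S$.

- **(A$_s$)** $X_s$ and $\mathcal L_s$ are uniquely defined, and $\mathcal L_s$ is unchanged by $V\mapsto-V$.
- **(B$_s$)** $R_s$ is a finite or convergent sum of $a_j$-controlled functions with $\sum_ja_j\le2\rho^s$. Also $\|R_s\|_F\le(2\delta)^s\sqrt k$.
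- **(C$_s$)** For even $s$, there is a good basis $W$ relative to $V$ such that $\mathcal L_s$ contains the columns of $(M+\mathcal E(R_s))W$. For odd $s$, the transposed statement holds with a good basis relative to $U$.

**Initialization.** The function $R_0=M$ satisfies (i) with $a=2$. Shrink $S$ so that it is $2$-controlled. This gives (B$_0$).

Let $N=\mathcal E(M)$ and $Y=\mathcal A^\dagger b=M+N$. On $S$ we have $\|N\|_2\le144\lambda\delta<\sigma_k^*/2$. Hence $\sigma_{k+1}(Y)<\sigma_k^*/2$, while $\|Yx\|_2>\sigma_k^*/2$ for each unit $x\in\operatorname{Span}(V)$. This has two consequences.

First, $\sigma_k(Y)>\sigma_{k+1}(Y)$. As $Y$ is odd in $V$, (A$_0$) follows.

Second, let $Q$ be an orthonormal basis of the top $k$ right singular subspace of $Y$. No unit vector of $\operatorname{Span}(V)$ is orthogonal to $Q$, so $V^\dagger Q$ is invertible. Together with the gap, this shows that $\operatorname{Span}((Y^\dagger Y)^\ell V)$ converges to $\operatorname{Span}(Q)$ as $\ell\to\infty$.

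By Lemma 3.8(b), any good basis $W$ relative to $V$ satisfies $\|NW\|_S\le6\eta\le1/(10\kappa)$. The same holds for $N^\dagger$ and good bases relative to $U$. Start from the good basis $W=V$ and apply Lemma 3.9 alternately to $Y$ and $Y^\dagger$. It shows that each $\operatorname{Span}((Y^\dagger Y)^\ell V)$ has a good basis.

The normalization $V^\dagger W=I$ determines a basis as a continuous function of its span. So these bases converge pointwise to $W=Q(V^\dagger Q)^{-1}$, which is therefore good. Since $\operatorname{Span}(YW)=\mathcal L_0$, we obtain (C$_0$).

**Inductive step.** Assume the three statements for an even $s$. The odd case is its transpose. Apply Lemma 3.8(b) to each term in (B$_s$) and sum, to get
$$\|\mathcal E(R_s)W\|_S\le\zeta_s:=6\eta\rho^s\le\frac1{10\kappa}.$$
By Lemma 3.9, $(M+\mathcal E(R_s))W$ has rank $k$. Since $\dim\mathcal L_s\le k$, its column span equals $\mathcal L_s$. The lemma also provides a good basis $W_+$ of $\mathcal L_s$ relative to $U$, and shows that the projector $P$ onto $\mathcal L_s$ satisfies
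$$\|P\|_S\le8,\qquad\|(I-P)M\|_S\le108\eta\rho^s,\qquad\|(I-P)U\|_2\le\kappa\zeta_s\le\kappa\rho^{s+1}. \tag{7}$$

The fixed factor has full rank, so the next least squares problem has a unique solution. Write $R_{s+1}=\sum_jB_j$ as in (5). Since $P$ is even in $V$ and $M$ is odd, every $B_j$ is odd. Then $X_{s+1}$ is odd and its row space $\mathcal L_{s+1}$ is even, which is (A$_{s+1}$). By (4),
$$X_{s+1}^\dagger W_+=(M+\mathcal E(R_{s+1}))^\dagger W_+ ,$$
which gives (C$_{s+1}$).

Since $R_s$ has rank at most $2k$, Lemmas 3.9 and 3.6 give
$$\|B_0\|_F\le\|\mathcal E(R_s)W\|_F\le\tfrac54\sqrt2\,\delta\|R_s\|_F .$$
Lemma 3.7 now yields
$$\|R_{s+1}\|_F\le\frac{\|B_0\|_F}{1-\delta}\le2\delta\|R_s\|_F,\qquad\|B_j\|_F\le(2\delta)^{s+1+j}\sqrt k . \tag{8}$$

It remains to control the $B_j$. Set $a_j=108\eta\rho^s(8\eta)^j$. By (7), $B_0$ satisfies (i) with $a=a_0$. Suppose $B_j$ satisfies (i) with $a=a_j$. Use Lemma 3.8(a) to shrink $S$ so that $B_j$ is $a_j$-controlled. Then Lemma 3.8(b) gives
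$$\|B_{j+1}\|_S=\|P\mathcal E(B_j)\|_S\le8\eta a_j=a_{j+1},$$
so $B_{j+1}$ satisfies (i) with $a=a_{j+1}$. On the intersection of the resulting sets, every $B_j$ is $a_j$-controlled. Moreover
$$\sum_ja_j=\frac{108\eta\rho^s}{1-8\eta}\le\frac{8100\lambda\delta}{0.94}\,\rho^s\le2\rho^{s+1}.$$
Together with (8), this proves (B$_{s+1}$).

**The exceptional set.** In the step from $s$ to $s+1$ we have $a_j\ge(4\delta)^{s+1+j}$. By (8), $\|B_j\|_F\le a_j$ whenever $2^{s+1+j}\ge\sqrt k$, and then Lemma 3.8(a) removes nothing. Every other pair $(s,j)$ has $s+1<\sqrt k$ and $j+1<\sqrt k$, so there are fewer than $k$ such pairs.

Counting the initialization, $S$ therefore shrinks at most $k$ times in the entire induction. The final set $\mathcal G$ satisfies
$$\mu(\mathcal G)\ge1-ke^{-4\lambda^2n}\ge1-e^{-\lambda^2n}.$$
On $\mathcal G$, (1) follows from (8), (2) from (B$_s$), and (3) from (7). ∎

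**Remark 3.10.** The deterministic lemmas alone recover Theorem 3.2 of [Ano], so nothing is lost at small ranks. Its hypothesis implies $\delta\le1/(10\kappa\sqrt k)$. Let $M$ be arbitrary, and let $\theta_s$ be the distance from $\mathcal L_s$ to the corresponding true subspace. The initial projector satisfies $\|(I-P)M\|_2\le2\|\mathcal E(M)\|_2\le2\delta\sqrt k$, so $\theta_0\le1/5$.

Suppose $\theta_s\le1/5$, with $s$ even, say. Then $\mathcal L_s$ has a basis $W$ with $U^\dagger W=I$ and $\|W\|_2=(1-\theta_s^2)^{-1/2}\le1.03$. Lemma 3.7 gives $\|R_{s+1}\|_F\le\sqrt k\,\theta_s/0.9$ and $X_{s+1}^\dagger W=(V+D)\Sigma$, where $D=\mathcal E(R_{s+1})^\dagger W\Sigma^{-1}$. By Lemma 3.6, $\|D\|_2\le\theta_s/6$. So $X_{s+1}$ has rank $k$ and $\theta_{s+1}\le\theta_s/6$.

### 3.5 Proof of Theorem 3.5

In each part we specify a self-adjoint map $\mathcal E$ on $\mathbb R^{m\times n}$ of operator norm $\delta$, and take $\mathcal A=(I+\mathcal E)^{1/2}$ with $d=mn$. This operator satisfies RIP of every order with constant $\delta$. We write $\sigma_i$ for $\sigma_i^*$ and choose coordinates in which $U=(e_1,\dots,e_k)$.

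**(a)** Let $\gamma=\delta/\sqrt2$, so that $\gamma\sigma_1>\sigma_k$. With blocks of size $n/4$, put
$$J_1=\operatorname{diag}(I,I,-I,-I),\qquad J_2=\operatorname{diag}(I,-I,I,-I).$$
Let $K_1=e_1e_{k+1}^\dagger+e_{k+1}e_1^\dagger$ and $K_2=e_ke_{k+1}^\dagger+e_{k+1}e_k^\dagger$. Define
$$\mathcal E(X)=\gamma(K_1XJ_1+K_2XJ_2).$$
This map multiplies each column by one of the symmetric matrices $\gamma(\pm K_1\pm K_2)$, each of which has norm $\delta$.

*Reduction to a fixed dimension.* Write the four row blocks of $V$ in polar form $V_a=O_aT_a$, where $T_a=(V_a^\dagger V_a)^{1/2}$ and $O_a$ has orthonormal columns. Let $O=\operatorname{diag}(O_1,\dots,O_4)$, and let $\tilde V\in\mathbb R^{4k\times k}$ be the stack of the $T_a$. The isometry
$$\tilde X\mapsto\begin{pmatrix}\tilde X\\0\end{pmatrix}O^\dagger,\qquad\tilde X\in\mathbb R^{(k+1)\times4k},$$
intertwines $\mathcal E$ with the same construction in dimensions $(k+1)\times4k$. It sends the target with right factor $\tilde V$ to $M$. It also preserves the spectral initialization, equation (4) and the transpose of (4). So it suffices to study the small problem, in which $n$ affects only the law of $\tilde V$.

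The entries of $V_a^\dagger V_a$ are $2$-Lipschitz in $V$, and $\mathbb E\,V_a^\dagger V_a=I/4$. Also $\|T_a-I/2\|_F\le2\|T_a^2-I/4\|_F$. Let $V^\circ$ be the stack of four copies of $I/2$. By (6), with probability tending to one,
$$\|\tilde V-V^\circ\|_F\le n^{-1/4}. \tag{9}$$

*The run at $V^\circ$.* Let $v_i$ be the columns of $V^\circ$. The column spans of $V^\circ$, $J_1V^\circ$, $J_2V^\circ$ and $J_1J_2V^\circ$ are mutually orthogonal. Written as column vectors, the rows of $M+\mathcal E(M)$ are
$$\sigma_1v_1,\ \dots,\ \sigma_kv_k,\ \ \gamma(\sigma_1J_1v_1+\sigma_kJ_2v_k).$$
They are orthogonal, and row $k$ is strictly the shortest. Hence $\operatorname{Span}(U^0)=e_k^\perp$.

Let $r_i$ be the rows of $R_1$. Then $r_k=\sigma_kv_k$, and the normal equations read
$$r_i=0\ \ (1<i<k),\qquad r_1+\gamma J_1r_{k+1}=0,\qquad r_{k+1}+\gamma J_1r_1+\gamma J_2r_k=0 .$$
With $\beta=\gamma\sigma_k/(1-\gamma^2)$, their solution is $r_{k+1}=-\beta J_2v_k$ and $r_1=\gamma\beta J_1J_2v_k$. Thus $X^\circ:=X_1$ has rows
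$$\sigma_1v_1-\gamma\beta J_1J_2v_k,\qquad\sigma_iv_i\ \ (1<i<k),\qquad0,\qquad\beta J_2v_k .$$
It has rank $k$, column span $e_k^\perp$, and row span orthogonal to $v_k$. All rows of $R_1+\mathcal E(R_1)$ vanish except row $k$, which equals $(\sigma_k-\gamma\beta)v_k$. So $X^\circ$ also satisfies the normal equation of the other half-step. It is therefore a fixed point of both half-steps, and $\|M-X^\circ\|_2\ge\sigma_k$.

*Nearby runs.* Because of the singular value gap at initialization, $X_1$ is a smooth function of $\tilde V$ near $V^\circ$. Each half-step solves a nonsingular linear system. It is therefore a smooth function of $\tilde V$ and of the previous rank-$k$ iterate, near $(V^\circ,X^\circ)$.

Let $\epsilon_0=\|\tilde V-V^\circ\|_F$, and let $\epsilon_s=\epsilon_0+\|X_s-X^\circ\|_F$ for $s\ge1$. There are $\Lambda\ge2$ and $r>0$, depending only on $\Sigma$ and $\delta$, such that $\epsilon_s\le r$ implies that $X_{s+1}$ has rank $k$, that $\epsilon_{s+1}\le\Lambda\epsilon_s$, and that $\|M-X_s\|_2\ge\sigma_k/2$. Under (9) and for large $n$, we get $\epsilon_s\le\Lambda^sn^{-1/4}\le r$ for all $s\le\log n/(8\log\Lambda)$. This proves (a).

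**(b)** Choose coordinates in which $M=\sum_{i\le k}\sigma_ie_ie_i^\dagger$. Let $Z=e_{k+1}e_{k+1}^\dagger$ and $\hat M=M/\|M\|_F$, and define
$$\mathcal E(X)=\delta\big(\langle X,\hat M\rangle Z+\langle X,Z\rangle\hat M\big).$$
Then $\mathcal A^\dagger b=M+\delta\|M\|_FZ$, so $U^0$ spans $e_1,\dots,e_{k-1},e_{k+1}$. Put $q=\sigma_k^2/\|M\|_F^2$ and $x=q/(1-\delta^2(1-q))\in(0,1]$. Consider the rank-$k$ matrix
$$X=(1-\delta^2x)\big(M-\sigma_ke_ke_k^\dagger\big)+\delta x\|M\|_FZ .$$
For $R=M-X$ we have $\langle R,\hat M\rangle=x\|M\|_F$ and $\langle R,Z\rangle=-\delta x\|M\|_F$. Substitution shows that $X$ satisfies (4) and its transpose, with the projectors onto the coordinates $1,\dots,k-1,k+1$. Hence $X_s=X$ for all $s\ge1$. The $(k,k)$ entry of $M-X_s$ always equals $\sigma_k$. ∎

## 4 Conclusion

For every RIP operator, an isometry constant of order $1/\kappa$ makes spectrally initialized alternating minimization converge linearly for all but an exponentially small fraction of right singular vectors. A rank-dependent constant is needed only to cover the remaining matrices.

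Several questions remain open. Theorem 3.5(a) shows a logarithmic delay above $\sqrt2/\kappa$, but it does not rule out slower convergence on most matrices under a constant RIP bound. It would also be useful to replace the rotation in Corollary 3.4 by a fast structured transform. Finally, Lemma 3.8 makes no reference to the algorithm, so it may extend the Gaussian results for other non-convex methods to general RIP operators.
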